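# A Rice Theorem for Learning the Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lathrop showed that the Halting Problem is learnable from examples by simulating each program up to a cutoff. We determine which other properties of program behavior are learnable, and show that a cutoff underlies every one of them. A semantic property is learnable exactly when it is learnable on finite input-output tables and can be read off from a simulation whose cutoff is revised a bounded number of times. The number of revisions enters the optimal sample size logarithmically. For properties that are decidable on tables there is a gap. Boolean combinations of computably enumerable sets are learnable from a sample whose size is independent of program length. Every other such property requires $\Omega(2^\ell)$ examples on $\ell$-bit programs, even under the uniform distribution. We also locate the exact boundary between learning and computing. *A problem that can be predicted from $m$ examples with worst-case error below $1/(m+2)$ is decidable, and an undecidable problem attains $1/(m+2)$ for every $m$.*

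## 1 INTRODUCTION

Which uncomputable problems can be learned? Lathrop (1996) showed that the Halting Problem is learnable in the sense of Valiant (1984). His learner uses the examples to choose a run-time cutoff. He listed as limitations the narrow form of this hypothesis, the single target, and the dependence of the running time on the distribution. His work leaves open whether halting is a special case, or whether a more ingenious learner could also handle totality, correctness, or other properties of programs.

For computation, the corresponding question was settled by Rice (1953): no nontrivial semantic property is decidable. We settle it for learning. *From any learner for any semantic property, however it uses the program text, one can extract a cutoff rule with boundedly many revisions.* Rice's theorem is the case of zero revisions.

### 1.1 ORGANIZATION

Section 2 defines a dimension for individual problems and proves three lemmas. Section 3 determines the optimal error for an arbitrary problem up to constant factors, and proves the exact bound $1/(m+2)$ (Theorem 1). Section 4 proves the main result, the characterization of learnable semantic properties (Theorem 2). Section 5 proves the gap between constant and exponential sample size (Theorem 3). Section 6 discusses limitations.

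### 1.2 BACKGROUND

A *problem* is a set $A\subseteq\mathbb N$, identified with its characteristic function. Strings and other finite objects are coded as numbers, and "c.e." means computably enumerable.

A *predictor* $M$ is a probabilistic Turing machine. It receives a sample $S=((x_1,A(x_1)),\dots,(x_m,A(x_m)))$ and a test instance $x$, where $x_1,\dots,x_m,x$ are drawn independently from an unknown distribution $D$. Let $\mathrm{err}(M,A,D,m)$ be the probability that $M$ fails to halt with output $A(x)$. Define

$$E_A(m)=\inf_M\ \sup_D\ \mathrm{err}(M,A,D,m).$$

Call $A$ *learnable* if $E_A(m)\to0$. Uniformity in $D$ is essential, since memorization learns every problem when the sample size may depend on $D$.

This definition agrees with the usual one. A learner with accuracy $1-\epsilon$ and confidence $1-\delta$ yields a predictor with error at most $\epsilon+\delta$. Conversely, for every learnable problem, Theorem 1 gives a deterministic algorithm that halts on all correctly labeled samples and outputs a total predicate with expected error $O(1/m)$. By Markov's inequality, $O(\epsilon^{-1}\delta^{-1})$ examples then suffice. As in Lathrop's algorithms, nothing is required on incorrectly labeled samples.

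### 1.3 INTUITION

Why should every learner give rise to a cutoff?

Given $n$ instances, a learner lets us enumerate a short list of label vectors that includes the true one. Now take a program $e$ and make $n$ copies of it. Freeze some copies at the current cutoff, and let the rest continue to imitate $e$. If truncation changes the property, then the frozen copies receive one label and the running copies receive the other. That vector must eventually appear on the list.

When such a vector appears, raise the cutoff, let every copy catch up, and freeze a different subset. Each revision uses a new entry of the list, and the list is short. The final cutoff therefore preserves the property. The recursion theorem allows the copies to watch the list that concerns themselves.

### 1.4 RELATED WORK

Agarwal et al. (2020) showed that an enumerable class of computable hypotheses with finite VC dimension is learnable from correctly labeled samples. Kattermann and Krapp (2025) obtained converses for proper learners. Sterkenburg (2022) and Delle Rose et al. (2023) characterized learners that halt on *all* samples by an effective VC dimension. That characterization does not distinguish halting from totality, because such learners can learn no nontrivial semantic property (Section 4.4). Soloveichik (2008) and Ryabko (2005) proved sample lower bounds for learning arbitrary computable targets. Delle Rose, Kozachinskiy and Steifer (2024) showed that classes of finite effective Littlestone dimension contain only computable functions.

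Lists of candidate label vectors come from the theory of bounded queries (Beigel 1987; Beigel et al. 1993), where the dichotomy between polynomial and exponential list size is known. Our dimension is finite exactly for the sets that this theory calls non-superterse. Lemma 2 is essentially due to Kummer (1992); we include a proof, using an extraction argument in the style of Hodges (1997).

Parts A, C and D of Theorem 1 adapt standard arguments, notably those of Haussler et al. (1994) and Ehrenfeucht et al. (1989). Asymptotically sharp prediction bounds for particular concept classes appear in Li et al. (2001). The use of Ramsey's theorem on threshold learners follows Alon et al. (2019). To our knowledge, Theorems 2 and 3 and the decidability boundary $1/(m+2)$ are new. The case $m=0$ of that boundary is the classical fact that bounded-error probabilistic machines decide only decidable problems (de Leeuw et al. 1956).

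## 2 MATHEMATICAL PRELIMINARIES

A *pattern* is a function from a finite subset of $\mathbb N$ to $\{0,1\}$. An *envelope* of $A$ is a c.e. set of patterns that is closed under restriction and contains every finite restriction of $A$. It *shatters* a finite set if it contains all patterns on that set. Its *dimension* is the supremum of the sizes of the sets it shatters.

Let $d(A)\in\mathbb N\cup\{\infty\}$ be the least dimension of an envelope of $A$. An envelope of dimension zero lists just one label for each instance, so $d(A)=0$ exactly when $A$ is decidable.

A *ladder* of length $N$ consists of distinct points $x_1,\dots,x_N$, a bit $b$, and $N+1$ patterns. For $0\le\theta\le N$, pattern $\theta$ assigns $b$ to $x_1,\dots,x_\theta$ and $1-b$ to the remaining points.

Let $\varphi_e$ be the partial function computed by program $e$ in a standard numbering. A *table* is an explicitly given finite partial function from $\mathbb N$ to $\mathbb N$. The table $\varphi_{e,s}$ records the computations of $e$ on inputs below $s$ that halt within $s$ steps. We often define a program by having it *list* mutually compatible tables; it then computes their union.

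### 2.1 STANDARD FACTS

**Fact 1** (Sauer 1972). If $\mathcal H\subseteq\{0,1\}^n$ shatters no $d+1$ coordinates, then $|\mathcal H|\le\sum_{i\le d}\binom ni$.

**Fact 2** (Haussler et al. 1994). For such an $\mathcal H$, join two members when they differ in exactly one coordinate. This graph has an orientation with all out-degrees at most $d$.

**Fact 3** (Recursion theorem with parameters; see Rogers 1967). For every partial computable $\Psi$, there are an injective total computable function $a$ and an index $z$ of $a$ such that $\varphi_{a(y)}(x)=\Psi(z,y,x)$ for all $x,y$. Thus the definition of a family of distinct programs may refer to their indices.

**Fact 4** (Ershov 1968). A set is a finite Boolean combination of c.e. sets exactly when it is the pointwise limit of a computable $\{0,1\}$-valued approximation whose number of changes per instance is bounded by a constant.

**Fact 5.** For $0<\epsilon\le1/2$, we have $\sum_{i\le\epsilon n}\binom ni\le2^{H(\epsilon)n}$, where $H$ is the binary entropy function.

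### 2.2 LEMMAS

For a pattern $p$ and a distribution $D$ on its domain, define $\mathrm{err}(M,p,D,m)$ by taking the labels from $p$.

**Lemma 1.** Suppose $\sup_D\mathrm{err}(M,A,D,m)<\gamma$, with $\gamma$ rational. Let $F$ consist of the patterns $p$ such that $\mathrm{err}(M,p,D,m)<\gamma$ for every $D$ on the domain of $p$. Then $F$ is an envelope of $A$.

**Proof:** Only enumerability needs an argument. Fix $p$, and let $u_t(D)$ be the probability that $M$ answers correctly within $t$ steps. This is a polynomial in the masses of $D$, with rational coefficients computable from $p$ and $t$.

The open sets $\{D:u_t(D)>1-\gamma\}$ increase with $t$, and $p\in F$ exactly when they cover the probability simplex. By compactness, this happens exactly when one of them covers it. For each $t$, that condition is decidable by Tarski's procedure for real polynomial inequalities. □

**Lemma 2.** Every envelope $F$ of an undecidable problem $A$ contains ladders of every length.

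**Proof:** Regard a binary string $v$ as a pattern on $\{0,\dots,|v|-1\}$, and let $W$ be the set of strings in $F$. For a set $U$ of strings, let $U_v$ consist of its members that extend $v$.

For $X\subseteq\mathbb N$, define a rank as follows. The empty set has rank $-1$, and nonempty sets have rank at least $0$. We put $\mathrm{rk}_X(U)\ge r+1$ if, for some $v$ with $|v|\in X$, both $U_{v0}$ and $U_{v1}$ have $\mathrm{rk}_X\ge r$. Any finite lower bound on a rank is witnessed by finitely many strings.

First, $\mathrm{rk}_{\mathbb N}(W)=\infty$. Otherwise, choose a prefix $\sigma$ of $A$ minimizing $\rho=\mathrm{rk}_{\mathbb N}(W_\sigma)$. Let $\tau$ be a prefix of $A$ extending $\sigma$, and let $b$ be the next bit of $A$. Then $W_{\tau b}$ has rank $\rho$. The set $W_{\tau(1-b)}$ has smaller rank, since otherwise $W_\tau$ would have rank above $\rho$. We can therefore find $b$ by enumerating $W$ until one side reaches rank $\rho$. This decides $A$, a contradiction.

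Second, for finite nonempty $U$,

$$\mathrm{rk}_{X_0\cup X_1}(U)\le \mathrm{rk}_{X_0}(U)+\mathrm{rk}_{X_1}(U).\tag{1}$$

We use induction on the left side. If it is positive, let $v$ witness it, with $|v|\in X_b$. Let $U'$ be whichever of $U_{v0},U_{v1}$ has smaller $X_b$-rank. Passing from $U'$ to $U$ raises the $X_b$-rank by at least one and does not lower the other rank. Applying the induction hypothesis to $U'$ gives (1).

Now start with $X=\mathbb N$ and a finite $U\subseteq W$ of rank at least $2^{2N+1}-1$. Perform $2N+1$ rounds. In round $j$, suppose $\mathrm{rk}_X(U)\ge2r+1$. Choose a longest string $t_j\in U$, and put

$$X_b=\{x\in X:x<|t_j|,\ t_j(x)=b\}.$$

Positions at or beyond $|t_j|$ contribute nothing to the rank. By (1), some bit $b_j$ has $\mathrm{rk}_{X_{b_j}}(U)\ge r+1$, witnessed by a string $v$. Set $x_j=|v|$, and replace $(U,X)$ by $(U_{v(1-b_j)},X_{b_j})$. The new rank is at least $r$.

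By construction, $t_j(x_i)=b_j$ for $i\ge j$, and $t_j(x_i)=1-b_i$ for $i<j$. Keep $N+1$ rounds with the same value of $b_j$. Their strings, restricted to the first $N$ of their points, form a ladder. □

**Lemma 3.** For every $m\ge0$ and $\gamma<1/(m+2)$, there is an $N$ with the following property. For every predictor $M$, every ladder of length $N$ has a pattern $p$ and a distribution $D$ on its points with $\mathrm{err}(M,p,D,m)\ge\gamma$.

**Proof:** By symmetry, take $b=1$. Let $Z=\{z_0,\dots,z_m\}$ be a set of points in ladder order. Let $q_j(Z)$ be the probability that $M$ outputs $1$ on $z_j$ when given the other points in random order, with the earlier ones labeled $1$ and the later ones labeled $0$.

Fix a large $n$. By Ramsey's theorem, if $N$ is large enough in terms of $m$ and $n$, there is a set $Y$ of $n$ points such that each $q_j$ varies by at most $1/n$ over $Z\subseteq Y$.

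Let $D$ be uniform on $Y$. Choose $\theta$ uniformly from $\{0,\dots,n\}$, and label exactly the first $\theta$ points of $Y$ with $1$. The $m+1$ draws are distinct with probability at least $1-(m+1)^2/n$. Condition on this event. The number $J$ of positive draws is then uniform on $\{0,\dots,m+1\}$, because

$$\sum_{\theta=0}^n\binom\theta j\binom{n-\theta}{m+1-j}=\binom{n+1}{m+2}\qquad(0\le j\le m+1).$$

The position of the test point in $Z$ is uniform and independent of $(Z,\theta)$.

Suppose the test point is $z_j$. If $J=j$, the error probability is at least $q_j(Z)$. If $J=j+1$, it is $1-q_j(Z)$. Each of these two cases has probability $1/((m+1)(m+2))$. Summing over $j=0,\dots,m$ shows that the error, averaged over $\theta$, is at least

$$\Big(1-\frac{(m+1)^2}{n}\Big)\frac{1-1/n}{m+2}.$$

This exceeds $\gamma$ when $n$ is large. □

## 3 LEARNING AN ARBITRARY PROBLEM

We first show that $d(A)$ determines how well $A$ can be learned.

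### 3.1 THE LEARNING ALGORITHM

Fix an enumeration of an envelope $F$ of finite dimension $d$. Algorithm $\mathcal A$ has the following steps.

1. Read the sample $S$.
2. Find the first stage $t$ by which every restriction of $S$ to at most $d+1$ points has appeared in $F$.
3. Output a program that acts as follows on input $x$.
   - A. If $x$ occurs in $S$, return its label.
   - B. Let $Z$ consist of $x$ and the sample points. Let $\mathcal H$ consist of the patterns on $Z$ all of whose restrictions to at most $d+1$ points have appeared by stage $t$.
   - C. Find the first orientation for $\mathcal H$, in a fixed search order, that satisfies Fact 2.
   - D. If two members of $\mathcal H$ agree with $S$, return the value at $x$ of the head of their edge. If one agrees, return its value. If none agrees, return $0$.

### 3.2 PROOF THAT $\mathcal A$ IS OPTIMAL UP TO A CONSTANT

**Theorem 1.** Let $A$ be any problem, let $d=d(A)$, and let $m\ge0$.

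- **1.A** If $d<\infty$, then $\mathcal A$ halts on every correctly labeled sample and outputs a total predicate. Its error is at most $(2d+1)/(m+1)$ under every distribution.
- **1.B** If $A$ is undecidable, then $E_A(m)\ge1/(m+2)$.
- **1.C** If $d<\infty$, then $E_A(m)\ge\frac1{16}\min\{1,d/(m+1)\}$.
- **1.D** If $d=\infty$, then $E_A(m)=1/2$.

**Proof:**

**1.A** Step 2 ends because $F$ is an envelope. The set $\mathcal H$ shatters no $d+1$ points, so step 3.C ends as well.

Fix $m+1$ draws, with underlying set $Z$. By symmetry, it suffices to show that at most $2d+1$ choices of the test position produce an error.

Among the restrictions of $A|_Z$ to at most $d+1$ points, take one that appears last, say at stage $t^*$. Suppose the test point lies outside its domain and occurs only once. Then step 2 returns $t^*$. All such test points therefore use the same set $\mathcal H$, which contains $A|_Z$, and the same orientation. Each error among them corresponds to a different edge leaving $A|_Z$, so there are at most $d$ such errors.

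The excluded points add at most $d+1$ errors, and repeated points add none. □ (1.A)

For the lower bounds, take any rational $\gamma>E_A(m)$. Choose a predictor with worst-case error below $\gamma$, and let $F$ be the envelope given by Lemma 1.

**1.B** By Lemma 2, $F$ contains arbitrarily long ladders. Lemma 3 and the definition of $F$ then give $\gamma\ge1/(m+2)$. □ (1.B)

**1.C** The case $d=0$ is trivial, and $d=1$ follows from 1.B. For $d\ge2$, the envelope $F$ shatters some $d$ points. Put $w=\min\{1,(d-1)/(2m+2)\}$. Give one point mass $1-w$, and give each other point mass $w/(d-1)$.

Under uniformly random labels, a test point absent from the sample is misclassified with probability at least $1/2$. Every labeling belongs to $F$, so

$$\gamma>\frac w2\Big(1-\frac{mw}{d-1}\Big)\ge\frac w4\ge\frac1{16}\min\Big\{1,\frac d{m+1}\Big\}.$$

□ (1.C)

**1.D** Now $F$ shatters a set of $n$ points for every $n$. The uniform distribution and random labels give $\gamma>\frac12(1-m/n)$. Hence $E_A(m)\ge1/2$, and a coin flip gives equality. □ (1.D)

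Thus $A$ is learnable exactly when $d(A)$ is finite. □ (1)

A set is *superterse* if there are no $n$ and no oracle with which any $n$ of its instances can be decided using $n-1$ queries (Beigel et al. 1993).

**Corollary.** A problem is learnable exactly when it is not superterse.

**Proof:** If $d=d(A)<\infty$, take $n=2d+2$. By Fact 1, an optimal envelope lists fewer than $2^{n-1}$ label vectors on any $n$ instances. A suitable oracle supplies the position of the true vector in $n-1$ bits.

Conversely, running a query algorithm on all possible answer sequences lists at most $2^{n-1}$ vectors for each increasing $n$-tuple. The patterns whose $n$-point restrictions are all listed form an envelope of dimension less than $n$. □

### 3.3 A PROBLEM THAT ATTAINS THE BOUND

Let $K$ be the halting set, let $\alpha=\sum_{e\in K}4^{-e-1}$, and let $A$ be the set of rationals below $\alpha$. This set is c.e. and Turing equivalent to $K$. Such cuts are standard examples of semirecursive sets (Jockusch 1968).

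Predict $1$ if the test point is at most some positive example, and $0$ if it is at least some negative example. Otherwise predict $1$ with probability $(\nu+1)/(m+2)$, where $\nu$ is the number of negative examples.

Fix $m+1$ draws, of which $J$ are positive. Only two test positions can cause an error. The strictly largest positive point is misclassified with probability $J/(m+2)$. The strictly smallest negative point is misclassified with probability $(m+1-J)/(m+2)$. Averaging over the $m+1$ positions and applying 1.B gives

$$E_A(m)=\frac1{m+2}\qquad\text{for every }m.$$

For the Halting Problem, use the longest run-time among the positive examples as the cutoff. At most one test position causes an error, so

$$\frac1{m+2}\le E_K(m)\le\frac1{m+1}.$$

Thus no undecidable problem is easier to learn than halting by more than one example.

## 4 LEARNING PROPERTIES OF PROGRAMS

A *semantic property* $P$ assigns a bit $P(f)$ to each partial computable function $f$. It is *nontrivial* if it is not constant. It defines two problems:

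$$I_P=\{e:P(\varphi_e)=1\},\qquad T_P=\{\text{tables }\sigma:P(\sigma)=1\}.$$

Learning $P$ means learning $I_P$.

A *cutoff rule with $k$ revisions* is a total computable function $c(e,s)$ that starts at $c(e,0)=0$, is nondecreasing in $s$, and changes value at most $k$ times for each $e$. Write $c(e)$ for its final value. The rule is *valid* for $P$ if

$$P(\varphi_e)=P(\varphi_{e,c(e)})\quad\text{for every }e.$$

Let $k(P)$ be the least number of revisions of a valid rule, or $\infty$ if there is none. For halting on a given input, one revision suffices: raise the cutoff when the program halts.

### 4.1 THE CUTOFF ALGORITHM

Let $F$ be an envelope of $I_P$ of finite dimension $d$, and put $n=2d+2$. List the $n$-bit vectors with first bit $1$ as $v_1,\dots,v_{2^{n-1}}$, with the all-ones vector last. Write $\bar v$ for the complement of $v$.

For each $e$, algorithm $\mathcal B$ defines both $c(e,\cdot)$ and $n$ distinct auxiliary programs $a_1,\dots,a_n$. By Fact 3, with parameter $y=(e,i)$, it may use their indices. Let $\Lambda$ be the c.e. set of label vectors that $F$ contains on $(a_1,\dots,a_n)$.

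1. Set $j\leftarrow1$, $c\leftarrow0$, and $c(e,0)\leftarrow0$.
2. For $s=1,2,\dots$ do the following.
   - A. If $v_j$ or $\bar v_j$ has appeared in $\Lambda$ by stage $s$, set $j\leftarrow j+1$ and $c\leftarrow s$.
   - B. For each $i$, program $a_i$ lists $\varphi_{e,s}$ if $v_j(i)=1$, and lists $\varphi_{e,c}$ otherwise.
   - C. Set $c(e,s)\leftarrow c$.

All listed tables are contained in $\varphi_e$, so they are compatible.

### 4.2 PROOF THAT CUTOFFS CHARACTERIZE LEARNABILITY

**Theorem 2.** A semantic property $P$ is learnable if and only if $T_P$ is learnable and $k(P)<\infty$. Quantitatively:

- **2.A** $d(T_P)\le d(I_P)$.
- **2.B** $k(P)+1\le8^{d(I_P)}$.
- **2.C** $d(I_P)\le13\,d(T_P)+5\log_2(k(P)+1)$.
- **2.D** Put $\Delta=d(T_P)+\log_2(k(P)+1)$. If $\Delta=\infty$, then $E_{I_P}(m)=1/2$ for every $m$. Otherwise,
$$\frac1{64}\min\Big\{1,\frac\Delta{m+1}\Big\}\ \le\ E_{I_P}(m)\ \le\ 39\min\Big\{1,\frac\Delta{m+1}\Big\}.$$

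**Proof:**

**2.A** There is a computable injection that sends each table to a program computing it. Pulling back an envelope of $I_P$ along this map gives an envelope of $T_P$ of no greater dimension. □ (2.A)

**2.B** Assume $d=d(I_P)$ is finite, run $\mathcal B$ with an envelope of dimension $d$, and fix $e$. We show that (i) the cutoff settles, (ii) its final value is valid, and (iii) it is revised fewer than $8^d$ times.

**2.B.i** By Fact 1,

$$|\Lambda|\le\sum_{i\le d}\binom{2d+2}{i}<2^{n-1}.\tag{2}$$

The pairs $\{v_j,\bar v_j\}$ are disjoint, and the algorithm passes a pair only if that pair meets $\Lambda$. It therefore never runs past the last pair. So $c(e,s)$ is defined for all $s$, and $j$ and $c$ reach final values. From now on, $j$ and $c$ denote these values. Neither $v_j$ nor $\bar v_j$ belongs to $\Lambda$. □ (2.B.i)

**2.B.ii** Every table listed before stage $c$ is contained in $\varphi_{e,c}$. From that stage on, step 2.B uses the final vector $v_j$. Hence

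$$\varphi_{a_i}=\begin{cases}\varphi_e&\text{if }v_j(i)=1,\\ \varphi_{e,c}&\text{if }v_j(i)=0.\end{cases}$$

The true label vector $u=(P(\varphi_{a_i}))_{i\le n}$ belongs to $\Lambda$, because $F$ is an envelope. If $P(\varphi_e)\ne P(\varphi_{e,c})$, then $u$ equals $v_j$ or $\bar v_j$, contrary to (i). Thus $P(\varphi_e)=P(\varphi_{e,c})$. □ (2.B.ii)

**2.B.iii** Each of the first $j-1$ pairs meets $\Lambda$. By (ii), $u$ is constant, so the last pair meets $\Lambda$ too. Therefore $j\le|\Lambda|$. By (2), $|\Lambda|\le1$ when $d=0$, and $|\Lambda|<2^{2d+1}\le8^d$ when $d\ge1$. The number of revisions is $j-1$. □ (2.B)

**2.C** Assume $g=d(T_P)$ and $k=k(P)$ are finite. Take an envelope $G$ of $T_P$ of dimension $g$ and a valid rule with $k$ revisions. Write $\tau(e,s)=\varphi_{e,c(e,s)}$.

Put a pattern $p$ into $F$ if there are $s$ and $q\in G$ such that $p(e)=q(\tau(e,s))$ for every $e$ in the domain of $p$. This set is c.e. and closed under restriction. Taking $s$ large shows that it contains every finite restriction of $I_P$. So it is an envelope of $I_P$.

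Suppose $F$ shatters a set $X$ of $n\ge1$ programs. The tuple $(\tau(e,s))_{e\in X}$ takes at most $kn+1$ values. Applying Fact 1 to each value gives

$$2^n\le(kn+1)\sum_{i\le g}\binom ni\le(k+1)\Big(\frac32\Big)^n\,8^g\Big(\frac98\Big)^n.$$

Here we used $n\le(3/2)^n$ and $\sum_{i\le g}\binom ni\le8^g\sum_i\binom ni8^{-i}$. It follows that

$$n\log_2(32/27)\le3g+\log_2(k+1).$$

Since $\log_2(32/27)>0.24$, the bound follows. □ (2.C)

**2.D** Parts A–C give $\Delta/4\le d(I_P)\le13\Delta$. If $\Delta=0$, then $I_P$ is decidable and its error is zero. In all other cases apply Theorem 1, using $2d+1\le3d$ for $d\ge1$. □ (2.D)

The characterization follows from 2.D and from Theorem 1 applied to $T_P$. □ (2)

Rice's theorem is the case $d(I_P)=0$ of 2.B. The cutoff then stays at zero, so every program has the same label as the empty function.

### 4.3 MORE THAN ONE TARGET

Suppose the target is an unknown member of an arbitrary class of semantic properties, at least one of them nontrivial. Take the worst case over the class in the definition of the error. Require envelopes to contain the restrictions of every member, and cutoff rules to be valid for every member.

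The proofs above apply unchanged, because $\mathcal A$ and $\mathcal B$ depend only on the envelope. Thus the class is learnable exactly when its restriction to tables is learnable and *one* cutoff rule with boundedly many revisions is valid for all its members. The bounds of 2.D also carry over.

### 4.4 RUNNING TIME

The following is the effective no-free-lunch argument of Soloveichik (2008) and Sterkenburg (2022), combined with Fact 3.

**Proposition.** Let $P$ be nontrivial. If $M$ halts with probability one on every input, then $\sup_D\mathrm{err}(M,I_P,D,m)\ge1/2$ for every $m$.

**Proof:** Choose a partial computable $f$ with $P(f)\ne P(\emptyset)$. Using Fact 3, define distinct programs $a_1,\dots,a_n$ as follows, with $D$ uniform on them.

Since $M$ halts with probability one, $\mathrm{err}(M,p,D,m)$ can be computed to any precision for each labeling $p$ of these programs. Its average over $p$ is at least $\frac12(1-m/n)$. All the programs run the same search, which finds a $p$ with error above $\frac12(1-m/n)-1/n$. Program $a_i$ then computes $f$ if $p(a_i)=P(f)$, and computes the empty function otherwise.

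Thus $p$ is the true labeling. Let $n\to\infty$. □

A predictor with a computable time bound on correctly labeled inputs can be clocked so that it always halts. Hence no learner for a nontrivial semantic property has training and evaluation time bounded by a computable function of its input. In this sense, the run-time term in Lathrop's bound cannot be removed.

## 5 PROPERTIES THAT ARE DECIDABLE ON TABLES

Most familiar properties are easy to decide for a finite table. For these, Theorem 2 becomes an explicit test.

Let $\mathrm{alt}(P)$ be the supremum of the numbers $r$ for which there is a chain of tables $\sigma_0\subset\dots\subset\sigma_r$ along which $P$ changes at every step. Call $P$ *finitely determined* if every partial computable $f$ contains a table $\sigma$ such that $P(\tau)=P(f)$ for all tables $\tau$ with $\sigma\subseteq\tau\subseteq f$.

Part B below concerns program length. There, programs are binary strings, and we assume that they can carry data without expansion: for every total computable $g$, some prefix $\pi$ satisfies $\varphi_{\pi u}=\varphi_{g(u)}$ for all strings $u$. The usual universal machines of Kolmogorov complexity are built this way.

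**Theorem 3.** Suppose $T_P$ is decidable.

- **3.A** If $P$ is finitely determined and $\mathrm{alt}(P)<\infty$, then $k(P)=\mathrm{alt}(P)$. Hence, with absolute constants,
$$E_{I_P}(m)=\Theta\Big(\min\Big\{1,\frac{\log_2(\mathrm{alt}(P)+1)}{m+1}\Big\}\Big).$$
- **3.B** Otherwise there is an $\epsilon>0$ with the following property. For every predictor, all sufficiently large $\ell$, and all $m\le\epsilon2^\ell$, the error under the uniform distribution on $\ell$-bit programs is at least $\epsilon$.
- **3.C** $P$ is learnable exactly when $I_P$ is a finite Boolean combination of c.e. sets. This equivalence holds even if $T_P$ is only assumed to be such a combination.

**Proof:**

**3.A** Revise the cutoff from $c$ to $s$ whenever $P(\varphi_{e,s})\ne P(\varphi_{e,c})$. This rule is computable and makes at most $\mathrm{alt}(P)$ revisions. It is valid because $P$ is finitely determined.

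Conversely, take any valid rule, with $\tau(e,s)$ as in 2.C, and an alternating chain $\sigma_0\subset\dots\subset\sigma_r$. By Fact 3, some program $e$ does the following for $i=0,\dots,r$. It lists $\sigma_i$, and then searches for a stage $s_i$, later than all stages already found, with $P(\tau(e,s_i))=P(\sigma_i)$.

Each search ends. Otherwise $\varphi_e=\sigma_i$, and the rule would be invalid at $e$. The cutoff must change between consecutive stages $s_i$, so it is revised at least $r$ times. The error bound now follows from 2.D. □ (3.A)

**3.B** We show that (i) $P$ can encode limits of guesses, (ii) its truth tables therefore have high Kolmogorov complexity, and (iii) a good predictor would compress them.

**3.B.i** Let $\beta(u,s)$ be a computable bit that changes at most $r(u)$ times as $s$ increases, where $r$ is computable. We construct a computable $g$ with

$$P(\varphi_{g(u)})=\lim_s\beta(u,s).$$

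Suppose first that $\mathrm{alt}(P)=\infty$. Search for an alternating chain $\sigma_0\subset\dots\subset\sigma_{r(u)}$ with $P(\sigma_0)=\beta(u,0)$. Program $g(u)$ lists $\sigma_0$, and lists $\sigma_i$ when $\beta(u,\cdot)$ changes for the $i$th time.

Suppose instead that $\mathrm{alt}(P)<\infty$, so that finite determination fails at some $f=\varphi_e$. Take a longest alternating chain of tables contained in $f$, and let $\sigma$ be its last table. Then $P$ is constant on the tables between $\sigma$ and $f$, and this constant differs from $P(f)$.

Program $g(u)$ lists $\sigma$, and lists $\varphi_{e,s}$ for every $s$ with $\beta(u,s)=P(f)$. If the limit is $P(f)$, the program computes $f$. Otherwise it computes a table between $\sigma$ and $f$. □ (3.B.i)

**3.B.ii** Let $C$ denote plain Kolmogorov complexity. Let $w_j$ be the lexicographically first string of length $2^j$ with $C(w_j)\ge2^j$, which exists by counting. At stage $s$, guess the first string of that length for which no shorter description has yet been found. These guesses converge to $w_j$ after at most $2^{2^j}$ changes.

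Index the bits of $w_j$ by $u\in\{0,1\}^j$. By (i) and the assumption on programs, a single prefix $\pi$ satisfies $P(\varphi_{\pi u})=w_{|u|}(u)$ for all $u$.

Put $L=2^\ell$, and let $\chi_\ell$ be the $L$-bit truth table of $I_P$ on $\ell$-bit programs. Since $w_{\ell-|\pi|}$ can be read from $\chi_\ell$,

$$C(\chi_\ell)\ge2^{-|\pi|}L-O(1).\tag{3}$$

□ (3.B.ii)

**3.B.iii** Choose a rational $\epsilon\in(0,1/2)$ with $5H(\epsilon)<2^{-|\pi|}$. Suppose $M$ has error below $\epsilon$ on uniform $\ell$-bit programs, using $m\le\epsilon L$ examples. By averaging, there is a multiset $S$ of $m$ labeled programs that gives error below $\epsilon$ when presented in random order.

Define $h(x)=b$ if $M$ outputs $b$ on $x$ with probability above $1/2$, given $S$ in random order. The function $h$ is partial computable, uniformly in $S$. By Markov's inequality, it is defined and correct on all but at most $2\epsilon L$ programs of length $\ell$.

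We can therefore compute $\chi_\ell$ from $M$, $\ell$, $S$, and the exceptional programs with their labels. There are $2L$ possible labeled programs. By Fact 5, the number of choices for $S$ is at most

$$\binom{2L+\lfloor\epsilon L\rfloor}{\lfloor\epsilon L\rfloor}\le2^{3H(\epsilon)L},$$

and the number of choices for the labeled exceptions is at most $2^{2H(\epsilon)L}$. Hence $C(\chi_\ell)\le5H(\epsilon)L+O(\ell)$, where the implied constant may depend on $M$. This contradicts (3) for large $\ell$. □ (3.B)

**3.C** Suppose $I_P$ is a finite Boolean combination of c.e. sets. By Fact 4, it has an approximation with at most $r$ changes per instance, for some $r$. The finite restrictions of the approximating sets form an envelope with at most $rn+1$ patterns on any $n$ points. Its dimension is finite, so $P$ is learnable.

Conversely, suppose $P$ is learnable, and let $T_s$ approximate $T_P$ with at most $r$ changes per table. Theorem 2 gives a valid rule with some finite number $k$ of revisions. Then $T_s(\tau(e,s))$ converges to $P(\varphi_e)$ with at most $(k+1)r+k$ changes. Fact 4 completes the proof. □ (3)

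Some examples follow. The specification in the second row is a decidable relation between inputs and outputs that some pair violates.

| Property of the program | Test | Result |
|---|---|---|
| Halts on some input | $\mathrm{alt}=1$ | error $\Theta(1/m)$ |
| Every output meets a specification | $\mathrm{alt}=1$ | error $\Theta(1/m)$ |
| Halts on exactly $j\ge1$ inputs | $\mathrm{alt}=2$ | error $\Theta(1/m)$, uniformly in $j$ |
| Halts on an odd number of $1,\dots,k$ | $\mathrm{alt}=k$ | error $\Theta(\min\{1,\log(k+1)/m\})$ |
| Halts on every input | not finitely determined | $\Omega(2^\ell)$ examples |
| Computes a given total computable function | not finitely determined | $\Omega(2^\ell)$ examples |
| Has a least halting input, which is even | $\mathrm{alt}=\infty$ | $\Omega(2^\ell)$ examples |

For the last three properties, memorizing labels is optimal up to a constant factor in sample size, at any sufficiently small fixed error.

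## 6 IMPORTANT LIMITATIONS

The condition on tables in Theorem 2 cannot be dropped. For any set $B$, the property "the output on input $0$ belongs to $B$" needs at most one revision, but learning it is at least as hard as learning $B$. For the table problem in full generality, our criterion is the dimension of Theorem 1, which is less explicit than the test of Theorem 3.

The boundary $1/(m+2)$ is exact, but the constants in 2.D are not. We also leave open where $E_K(m)$ lies between $1/(m+2)$ and $1/(m+1)$. The constant $\epsilon$ in 3.B depends on the property and the programming language, and may be very small.

Finally, the positive results bound the number of examples and assume correct labels. Section 4.4 shows that, for nontrivial semantic properties, one cannot also demand a computable time bound or termination on arbitrary data. Outside the semantic properties both demands can be met. For the cut of Section 3.3, the predicate "$x$ is at most the largest positive example" has error at most $1/(m+1)$. It is found and evaluated in polynomial time, although the problem is Turing equivalent to halting.
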